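# TENSOR RECONSTRUCTION FROM FIBERS AND THE CUTWIDTH OF THE FORMAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arrays that are entrywise within $\varepsilon$ of a low-rank tensor format. We ask how accurately they can be reconstructed, by any procedure, from polynomially many well-chosen fibers and auxiliary bits. For rank-$r$ networks on a fixed tree with a mode at every vertex, the best error guaranteed for all mode sizes is $r^{w/2}\varepsilon$ up to logarithmic factors, where $w$ is a variant of the cutwidth. For a fixed graph with loops and degrees at most $\Delta$, the exponent lies between $w/2$ and $w/2+\Delta/4$. For three-dimensional arrays with unfoldings entrywise within $\varepsilon$ of ranks $r_1\le r_2\le r_3$, the answer is $\sqrt{r_1r_2}\,\varepsilon$ up to a logarithm. For the balanced hierarchical Tucker format, no bound polynomial in the order and the rank is possible. We also construct arrays with $N$ binary modes whose hierarchical unfoldings are all within $N^{-(\log_2N)/16}$ of rank $\mathcal O(N^4)$, but whose storage with error below $1/2$ takes $2^{\sqrt N}$ bits. The upper bounds are existence results.

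**Key words.** multidimensional arrays, cross approximation, Tucker decomposition, tensor networks, Chebyshev norm, cutwidth, data compression

**AMS subject classifications.** 15A69, 41A46, 65F55

## 1. Introduction

Large multidimensional arrays are often compressed by reading a few of their fibers and inferring all other entries. The justification of such *cross methods* rests on the following problem: *given that an array has a low-parametric approximation with accuracy $\varepsilon$, reconstruct it from a few fibers with accuracy $c\varepsilon$, where $c$ is as small as possible.* Oseledets, Savostianov, and Tyrtyshnikov [9] called $c$ the *deterioration coefficient*. For the three-dimensional Tucker format they obtained the entrywise error $(r_1r_2r_3+2r_1r_2+2r_1+1)\varepsilon$, with $\varepsilon$ measured in the Frobenius norm. Their bound depends on the order in which the modes are processed. They regarded the minimum over all orders as artificial and raised the question of a symmetric bound.

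Later work estimates $c$ for particular formulas. The maximal-volume skeleton of a matrix has coefficient $(r+1)^2$ in the Chebyshev norm [5]; see [14] for its sharpness and for oversampled skeletons. Tucker approximations in $d$ dimensions are treated in [4], and hierarchical ones, with a bound exponential in $d$, in [1]. For tensor trains, Savostyanov [12] obtained the coefficient $(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2$ for small $\varepsilon$, where $\kappa$ measures conditioning. Osinsky [10] obtained $r^{\mathcal O(\log d)}$ without $\kappa$. Frobenius-norm bounds are given in [11]. These results do not say how much of the loss is due to the formula and how much to information missing from the fibers.

In this paper we allow any choice of fibers and any reconstruction. It turns out that a minimum over the orders of the modes is the true answer. Place the vertices of a tensor network on a line. At each vertex, multiply the ranks of all edges that end there or pass over it. Let $W$ be the largest such product, minimized over all orders. We prove the following.

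- For a fixed tree with a mode at every vertex and large ranks, the optimal coefficient is $\sqrt W$ up to logarithmic factors (Theorems 3.1 and 4.4).
- The lower bound holds on every connected graph. It is attained up to logarithms and a factor depending on the ranks at a single vertex (Corollary 3.3).
- If the unfoldings along the $d$ modes have $\varepsilon$-ranks $r_1\le\dots\le r_d$, then for fixed $d$ the optimal coefficient is $\sqrt{r_1\cdots r_{d-1}}$ up to logarithms (Theorem 4.6).
- For the balanced hierarchical Tucker format, with $r$ at least a fixed power of $d$, the optimal coefficient is $r^{\Theta(\log d)}$ (Theorem 5.1).

These statements concern polynomially many fibers and auxiliary bits, and the worst case over mode sizes. Theorem 5.2 concerns all representations: low entrywise $\varepsilon$-ranks of the hierarchical unfoldings do not imply that an array is data-sparse. To our knowledge, the lower bounds for unrestricted reconstruction and the role of the cutwidth are new.

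Both $\varepsilon$ and the error are measured in the Chebyshev norm. Our upper bounds therefore also hold under the Frobenius-norm premise of [9], while no lower bound is claimed under that premise. The upper bounds show that suitable fibers exist and determine the array to the stated accuracy. They do not provide fast algorithms.

Several ingredients are borrowed: rectangular maximal-volume submatrices [7], small-bias fingerprints [8], and the uncrossing argument of graph searching [2]. Golowich, Liu, and Shetty [3] showed, for sequence models, that a nonlinear reconstruction can keep the accumulated error polynomial along a path. This is the closest predecessor of Theorem 3.1.

## 2. Notations and definitions

We consider real arrays $A(x)$, where $x=(x_1,\dots,x_d)$, $1\le x_v\le n_v$, and $d\ge2$. Put $V=\{1,\dots,d\}$ and $\|A\|_C=\max_x|A(x)|$. A *fiber* in mode $v$ is obtained by fixing all indices except $x_v$.

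**Definition 2.1.** For $S\subset V$, the *unfolding* $A_S$ is the matrix with row index $x_S$ and column index $x_{V\setminus S}$. It has *$\varepsilon$-rank at most $r$* if $\|A_S-Z\|_C\le\varepsilon$ for some $Z$ of rank at most $r$.

**Definition 2.2.** Let $G=(V,E)$ be a connected simple graph. A *network on $G$ with ranks $r=(r_e)$* is an array of the form
$$X(x)=\sum_{\alpha}\ \prod_{v\in V}X_v\big(x_v,(\alpha_e)_{e\ni v}\big),\qquad 1\le\alpha_e\le r_e .$$
The class $\mathcal N(G,r)$ consists of the arrays within Chebyshev distance $\varepsilon$ of such a network. If $G$ is a tree, every edge $e$ splits $V$ into two *sides*. The class $\mathcal U(G,r)$ consists of the arrays whose unfolding along each edge $e$ has $\varepsilon$-rank at most $r_e$.

Let $\partial S$ be the set of edges with exactly one end in $S$, and write $\partial v=\partial\{v\}$. A network satisfies $\operatorname{rank}X_S\le\prod_{e\in\partial S}r_e$. Hence $\mathcal N(G,r)\subset\mathcal U(G,r)$ for trees.

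**Definition 2.3.** A *cross method of size $q$* for a class $\mathcal K$ consists of two maps. The first assigns to each $A\in\mathcal K$ a list of $q$ fibers or single entries and a string of $q$ bits. The positions, the values of $A$ at them, and the bits form the *data*. The second map produces an array $\tilde A$ from the data alone. The method has *coefficient $c$* if $\|A-\tilde A\|_C\le c\varepsilon$ for all $A\in\mathcal K$. We denote by $c(\mathcal K,q)$ the infimum of the coefficients attainable for all mode sizes and all $\varepsilon>0$.

Both maps may depend on the sizes, the ranks, and $\varepsilon$, and the first may inspect the whole array. Shorter lists are padded.

**Definition 2.4.** For an ordering $v_1,\dots,v_d$ of $V$, let $E_k=\partial\{v_1,\dots,v_{k-1}\}\cup\partial v_k$. The *widths* of $G$ are
$$W(G,r)=\min_{\text{orderings}}\ \max_k\prod_{e\in E_k}r_e,\qquad w(G)=\min_{\text{orderings}}\ \max_k|E_k| .$$

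For equal ranks, $W=r^w$. The usual cutwidth omits $\partial v_k$, so it differs from $w$ by at most the largest degree. For $d\ge3$, a path has $w=2$, a cycle has $w=3$, and a star has $w=d-1$.

The following fact is known (cf. [7]). A proof is given in Appendix A.

**Lemma 2.5.** *A matrix $Z$ of rank at most $r$ has a list $I$ of $2r$ rows, possibly with repetitions, such that for every row $y$*
$$Z(y,\cdot)=\sum_{i\in I}\lambda(y,i)Z(i,\cdot),\qquad \sum_{i\in I}|\lambda(y,i)|\le\sqrt{2r}.$$

## 3. Existence theory

In both theorems of this section we fix a rule for selecting the data and show that two arrays with the same data are close. It then suffices to find any member of the class that has the given data.

The bits are used in one way only. Suppose $\|A-Z\|_C\le\varepsilon$. To *record $Z(x)$ with step $\eta$* means to include in the data the entry $A(x)$ and the integer $\lfloor (Z(x)-A(x))/\eta\rfloor$. This takes $\mathcal O(\log(2+\varepsilon/\eta))$ bits. Two values with the same record differ by at most $\eta$.

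### 3.1. Trees

**Theorem 3.1.** *Let $G$ be a tree. There is a cross method for $\mathcal U(G,r)$ with coefficient $5d^2\sqrt{W(G,2r)}$. It reads $\prod_{e\ni v}2r_e$ fibers in each mode $v$, and uses $4r_e^2$ entries and $\mathcal O(r_e^2\log 2r_e)$ bits for each edge $e$. For equal ranks the coefficient is at most $5dw(2r)^{w/2}$.*

*Proof.* Put $\Lambda_e=\sqrt{2r_e}$ and $\Lambda(C)=\prod_{e\in C}\Lambda_e$. For every edge $e$, fix a matrix $Z_e^A$ of rank at most $r_e$ within $\varepsilon$ of the corresponding unfolding. Apply Lemma 2.5 to its rows and to its columns. For each side $S$ of $e$ this gives a list $I_S$ of multi-indices on $S$ and coefficients $\lambda^A$. For $y$ on the side $S$ and $z$ on the other side,
$$\Big|A(y,z)-\sum_{i\in I_S}\lambda^A(y,i)A(i,z)\Big|\le(1+\Lambda_e)\varepsilon\le2\Lambda_e\varepsilon. \tag{3.1}$$

Record $Z^A_e$ on $I_S\times I_{V\setminus S}$ with step $\varepsilon/\Lambda_e$. The recorded positions determine the lists. For a vertex $v$, the sides of the edges at $v$ that do not contain $v$ partition $V\setminus\{v\}$. A choice of one multi-index from each of their lists specifies a fiber in mode $v$. Include all these fibers in the data.

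Let $B\in\mathcal U(G,r)$ have the same data as $A$. Then
$$\Big|\sum_{j\in I_{V\setminus S}}A(y,j)\lambda^B(z,j)-\sum_{i\in I_S}\lambda^A(y,i)B(i,z)\Big|\le3\Lambda_e\varepsilon. \tag{3.2}$$
Indeed, the first sum is within $\Lambda_e\varepsilon$ of $\sum_{i,j}\lambda^A(y,i)Z^A_e(i,j)\lambda^B(z,j)$. The second is within $\Lambda_e\varepsilon$ of the same expression with $Z^B_e$. These two expressions differ by at most $\Lambda_e^2\cdot\varepsilon/\Lambda_e$.

Fix $x$. We connect $A(x)$ to $B(x)$ by a sequence of intermediate values. A *state* consists of three things: a set $C$ of edges, whose removal splits $G$ into *pieces*; a label $A$ or $B$ for each piece; and a root piece. The pieces thus form a rooted tree.

Let $K$ be a nonroot piece with label $D\in\{A,B\}$ and children $K_1,\dots,K_s$. Let $S$ be the side of its parent edge that contains $K$. Starting from the leaves, define a vector on $I_S$ by
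$$\mu_K(i)=\sum_{i_1,\dots,i_s}\mu_{K_1}(i_1)\cdots\mu_{K_s}(i_s)\,\lambda^D\big((x_K,i_1,\dots,i_s),i\big).$$
By induction, $\|\mu_K\|_1$ is at most the product of $\Lambda_e$ over the parent edge and the edges of $C$ below it. With the same notation for the root piece $K$, the *value* of the state is
$$\sum_{i_1,\dots,i_s}\mu_{K_1}(i_1)\cdots\mu_{K_s}(i_s)\,D(x_K,i_1,\dots,i_s).$$

We use three kinds of moves.

1. Split the root piece along an edge $e$. Both parts keep the label, and one becomes the root. This replaces each $D(y,z)$ by the sum in (3.1), so the value changes by at most $2\Lambda(C\cup\{e\})\varepsilon$. The reverse move is also allowed.
2. Pass the root across an edge $e\in C$ to a piece with the other label. This exchanges the two sums in (3.2). The remaining vectors $\mu$ are unchanged, and the product of their norms is at most $\Lambda(C)/\Lambda_e$. The value changes by at most $3\Lambda(C)\varepsilon$.
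3. If the root piece is a single vertex, change its label. The value is unchanged, because $A$ and $B$ agree on the selected fibers.

Take any ordering of $V$. Before step $k$, the vertices $v_1,\dots,v_{k-1}$ have label $B$, the others have label $A$, and $C=\partial\{v_1,\dots,v_{k-1}\}$. Bring the root to the piece containing $v_k$ by at most $|C|\le|E_k|$ moves of kind 2. Split along the edges from $v_k$ to later vertices, so that the root becomes $\{v_k\}$. Change its label, and merge along the edges from $v_k$ to earlier vertices.

This step uses at most $|E_k|$ moves of kind 1, and $C\subset E_k$ throughout. The initial value is $A(x)$ and the final value is $B(x)$. Therefore
$$|A(x)-B(x)|\le5\varepsilon\sum_{k=1}^d|E_k|\,\Lambda(E_k).$$
An optimal ordering gives both bounds. ∎

### 3.2. Arbitrary formats

A network with loops has no edge-by-edge decomposition. However, a slightly weaker bound follows from the ranks of $\mathcal O(d)$ unfoldings of the approximant.

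**Theorem 3.2.** *Let $\mathcal F$ be any set of arrays $X$ with $\operatorname{rank}X_{\{k\}}\le D_k$ and $\operatorname{rank}X_{\{1,\dots,k\}}\le R_k$, where $R_0=R_d=1$. Let $M$ be the largest of these positive integers. For the arrays within $\varepsilon$ of $\mathcal F$, there is a cross method with output in $\mathcal F$ and coefficient*
$$8\sum_{k=1}^d\sqrt{D_k\min(R_{k-1},R_k)} .$$
*It reads $2D_k$ fibers in mode $k$, and uses $\mathcal O(dM^3)$ entries and $\mathcal O(dM^3\log 2M)$ bits.*

*Proof.* Fix for each $A$ an approximant $X\in\mathcal F$. Lemma 2.5 gives row and column lists $I_k,J_k$ for $X_{\{1,\dots,k\}}$, $1\le k<d$, and row and column lists $P_k,\Omega_k$ for $X_{\{k\}}$. Let $I_0$ and $J_d$ consist of the empty multi-index, with coefficient $1$.

Read the fibers in mode $k$ specified by $\Omega_k$. Record $X$ with step $\eta=\varepsilon/(3M^{3/2})$ on the sets
$$I_k\times J_k,\qquad P_k\times\Omega_k,\qquad I_{k-1}\times P_k\times J_k.$$
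The output is the approximant $Y$ of any array with the same data. Thus $|X-Y|\le2\varepsilon$ on the selected fibers, and $|X-Y|\le\eta$ at the recorded positions.

Fix $x$. Let $\ell_k$ be the coefficient vector of the row $x_{\le k}$ for $Y$, and $\rho_k$ that of the column $x_{>k}$ for $X$. Put
$$H_k=\sum_{i\in I_k}\ell_k(i)X(i,x_{>k}),\qquad H'_k=\sum_{j\in J_k}Y(x_{\le k},j)\rho_k(j).$$
Then $H_0=X(x)$ and $H'_d=Y(x)$. For $1\le k<d$,
$$|H_k-H_k'|=\Big|\sum_{i,j}\ell_k(i)\,(X-Y)(i,j)\,\rho_k(j)\Big|\le2R_k\eta\le\varepsilon .$$

Next we compare $H_{k-1}$ with $H'_k$. Let $\pi$ be the coefficient vector of the row $x_k$ of $Y_{\{k\}}$. For a multi-index $\omega$ on the other modes, put
$$\varphi(\omega)=X(x_k,\omega)-\sum_{p\in P_k}\pi(p)X(p,\omega).$$
The same expression with $Y$ vanishes. Hence $|\varphi|\le2\varepsilon+\sqrt{2D_k}\,\eta\le3\varepsilon$ on $\Omega_k$. Since $\varphi$ is a combination of rows of $X_{\{k\}}$, the choice of $\Omega_k$ gives $|\varphi|\le3\sqrt{2D_k}\,\varepsilon$ everywhere.

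Consequently, $H_{k-1}$ is within $6\sqrt{D_kR_{k-1}}\,\varepsilon$ of
$$\sum_{i,p}\ell_{k-1}(i)\pi(p)X(i,p,x_{>k})=\sum_{i,p,j}\ell_{k-1}(i)\pi(p)X(i,p,j)\rho_k(j).$$
Replacing $X(i,p,j)$ by $Y(i,p,j)$ changes the last sum by at most $(2M)^{3/2}\eta\le\varepsilon$ and turns it into $H'_k$.

Exchanging $X$ with $Y$ and reversing the order of the modes exchanges $H_{k-1}$ with $H_k'$. The same estimate therefore holds with $R_k$, and
$$|H_{k-1}-H'_k|\le\big(6\sqrt{D_k\min(R_{k-1},R_k)}+1\big)\varepsilon .$$
Add the estimates along $H_0,H_1',H_1,\dots,H_d'$ and use $\|A-X\|_C\le\varepsilon$. ∎

**Corollary 3.3.** *The method of Theorem 3.2, with a suitable order of the modes, has coefficient at most*

- *$8d\,D^{1/4}\sqrt{W(G,r)}$ for networks on any connected graph, where $D=\max_v\prod_{e\ni v}r_e$;*
- *$8dr$ for the canonical format with $r$ terms;*
- *$24\sqrt{r_1r_2}$ for the three-dimensional Tucker format with ranks $r_1\le r_2\le r_3$.*

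*Proof.* For a network, take for $D_k$ and $R_k$ the products of the ranks over the corresponding cuts. Then $R_{k-1}R_kD_k=\prod_{e\in E_k}r_e^2$. In an optimal ordering this gives $D_k\min(R_{k-1},R_k)\le W\sqrt{D_k}$. In the canonical format all unfoldings have rank at most $r$. In the Tucker format we may assume $r_3\le r_1r_2$ and take $D_k=r_k$, $R_1=r_1$, $R_2=r_3$. ∎

In each case the selected fibers contain at most twice as many entries as the format has parameters. The amount of remaining data does not depend on the mode sizes.

## 4. Lower bounds

From now on all modes have size $n$, and
$$dq\log_2(4n)<n,\qquad L=4\ln n. \tag{4.1}$$
For a given $q$ one may take $n=(3dq)^2$.

### 4.1. How to hide bits from fibers

Call a family of arrays $A_b$, $b\in\{0,1\}^n$, *masked* if it has two properties:

- $A_b(t,\dots,t)=b_t$ for every $t$;
- $A_b(x)$ depends only on those bits $b_t$ for which $t$ occurs at least twice in $x$.

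**Lemma 4.1.** *Under (4.1), every cross method of size $q$ has error at least $1/2$ on some member of a masked family.*

*Proof.* A value that occurs twice in an entry of a fiber occurs among the $d-1$ fixed indices. So a given fiber, or a given entry, is determined by at most $d-1$ bits of $b$. There are at most $(d+1)n^d\le(2n)^d$ fibers and entries. The number of possible data is thus at most
$$(2n)^{dq}\,2^{(d-1)q}\,2^q=(4n)^{dq}<2^n.$$
Hence two members have the same data, and they differ by $1$ at a diagonal entry. ∎

**Lemma 4.2.** *For every $a\ge1$ there are unit vectors $u_1,\dots,u_n\in\mathbb R^a$ with $|\langle u_s,u_t\rangle|\le\sqrt{L/a}$ for $s\ne t$. If the indices are identified with distinct binary strings, one may take $u_t(j)=a^{-1/2}(-1)^{\beta_j\cdot t}$ for suitable strings $\beta_j$.*

*Proof.* Choose the $\beta_j$ independently and uniformly. For $s\ne t$, the inner product is the mean of $a$ independent signs. By Hoeffding's inequality it violates the bound with probability at most $2e^{-L/2}=2n^{-2}$. There are fewer than $n^2/2$ pairs. ∎

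Let $H$ be any graph on $V$, called the *test graph*. For each of its edges take a dimension $a_e$ and vectors $u^e_t$ from Lemma 4.2. Put
$$F(x)=\prod_{e=\{v,v'\}}\langle u^e_{x_v},u^e_{x_{v'}}\rangle,\qquad \tau_e=\min\big(1,\sqrt{L/a_e}\big).$$
An edge contributes $1$ if its ends have equal values, and at most $\tau_e$ in modulus otherwise.

Let $g$ be a $\{0,1\}$-valued function on subsets of $V$ with $g(\emptyset)=0$ and $g(V)=1$. A pair $(S,v)$ with $v\notin S$ is a *switch* if $g(S)\ne g(S\cup\{v\})$. Put $S_b(x)=\{v:b_{x_v}=1\}$. Let $S'_b(x)$ consist of those $v\in S_b(x)$ whose value $x_v$ occurs at least twice in $x$. Define
$$X_b(x)=F(x)\,g(S_b(x)),\qquad A_b(x)=F(x)\,g(S_b'(x)). \tag{4.2}$$
The arrays $X_b$ will have low ranks, and the family $A_b$ is clearly masked.

**Lemma 4.3.** *With boundaries taken in $H$,*
$$\|A_b-X_b\|_C\le\max_{\text{switches }(S,v)}\ \prod_{e\in\partial S\cup\partial v}\tau_e .$$

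*Proof.* Suppose $A_b(x)\ne X_b(x)$, so that the difference has modulus $|F(x)|$. Pass from $S_b'(x)$ to $S_b(x)$ by adding one vertex at a time. Some step is a switch $(S,v)$.

The value $x_v$ occurs only once in $x$, so every edge at $v$ joins different values. If an edge joins equal values, then either both of its ends lie in $S'_b(x)$ or both lie outside $S_b(x)$. Such an edge is not in $\partial S$. Hence every edge of $\partial S\cup\partial v$ joins different values. ∎

### 4.2. Networks

We need a function $g$ all of whose switches involve a wide cut. The next lemma is proved in Appendix B.

**Lemma B.1.** *For every $G$ and $r$ there is a function $g$ as above such that each switch satisfies $\prod_{e\in\partial S\cup\partial v}r_e\ge W(G,r)$.*

**Theorem 4.4.** *Let $G$ be connected and $r_e\ge2^d$ for all $e$. Under (4.1), every cross method of size $q$ for $\mathcal N(G,r)$ has coefficient at least*
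$$\tfrac12\,(2^{d+1}L)^{-|E|/2}\sqrt{W(G,r)} .$$

*Proof.* Use (4.2) with $H=G$, $a_e=\lfloor r_e/2^d\rfloor\ge r_e/2^{d+1}$, and $g$ from Lemma B.1.

The array $F$ is a network on $G$ with ranks $a_e$. Its core at $v$ is $\prod_{e\ni v}u^e_{x_v}(\alpha_e)$. The array $g(S_b(x))$ is a sum of at most $2^d$ separable arrays, one for each $S$ with $g(S)=1$. It is therefore a network with ranks $2^d$: every edge carries the number of the term, and every core vanishes unless its edges agree.

Ranks multiply under entrywise products, so $X_b$ is a network with ranks at most $r_e$. By Lemma 4.3, $A_b\in\mathcal N(G,r)$ with $\varepsilon=(2^{d+1}L)^{|E|/2}W^{-1/2}$. Lemma 4.1 gives a coefficient of at least $1/(2\varepsilon)$. Other values of $\varepsilon$ follow by scaling, here and below. ∎

Combining this with Theorem 3.1 and Corollary 3.3, we obtain the main result.

**Corollary 4.5.** *Fix a connected graph $G$ of width $w$ and largest degree $\Delta$, and a sufficiently large integer $p$. Let all ranks equal $r\ge 2^d$, and let $q=r^p$. There are positive constants $C_1,C_2$, depending only on $G$ and $p$, such that*
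$$C_1\frac{r^{w/2}}{(\log r)^{|E|/2}}\le c(\mathcal N,q)\le C_2\,r^{w/2+\Delta/4}.$$
*If $G$ is a tree, then*
$$C_1\frac{r^{w/2}}{(\log r)^{|E|/2}}\le c(\mathcal N,q)\le c(\mathcal U,q)\le C_2\,r^{w/2}.$$

On a tree, then, no polynomial amount of additional fibers improves the exponent. Neither does the knowledge that an approximating network exists.

### 4.3. The Tucker case

The Tucker format is a star whose center carries no mode, so Theorem 4.4 does not apply directly. The proof of Theorem 3.1 in [9] uses only low-rank approximations of the unfoldings along the modes. For the entrywise version of this premise we obtain matching bounds.

**Theorem 4.6.** *Let $r_1\le\dots\le r_d$, and consider the arrays for which each $A_{\{k\}}$ has $\varepsilon$-rank at most $r_k$. There is a cross method, of size polynomial in the ranks for fixed $d$, with coefficient*
$$5d^2\,2^{(d-1)/2}\sqrt{r_1\cdots r_{d-1}} .$$
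*Under (4.1), every cross method of size $q$ has coefficient at least*
$$\frac{\sqrt{r_1\cdots r_{d-1}}}{2d\,L^{(d-1)/2}} .$$

*Proof.* The upper bound is Theorem 3.1 for the star with center $d$ and leaves $1,\dots,d-1$.

For the lower bound, take vectors $u^j_t\in\mathbb R^{r_j}$ from Lemma 4.2 and put
$$Q_t(x)=b_t\prod_{j=1}^d\langle u^j_{x_j},u^j_t\rangle .$$
Let $A_b(x)$ be the sum of $Q_t(x)$ over the values $t$ that occur at least twice in $x$. This family is masked.

Fix $k$, and let $Z(x)$ be the sum of $Q_t(x)$ over the set $\{x_j:j\ne k\}$. Every fiber of $Z$ in mode $k$ is a linear function of $u^k_{x_k}$. Hence $\operatorname{rank}Z_{\{k\}}\le r_k$.

The difference $Z(x)-A_b(x)$ consists of fewer than $d$ terms $Q_t(x)$. In each of them $t$ occurs at exactly one position $l$, so its modulus is at most $\prod_{j\ne l}\sqrt{L/r_j}$. Thus $A_b$ belongs to the class with $\varepsilon=dL^{(d-1)/2}(r_1\cdots r_{d-1})^{-1/2}$, and Lemma 4.1 applies. ∎

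For $d=3$ the optimal coefficient is therefore $\min_{i\ne j}\sqrt{r_ir_j}$, up to one logarithm. Under the stronger premise that a Tucker approximant exists, we obtain less.

**Proposition 4.7.** *Let $d=3$, $r_1\le r_2\le r_3$, and $2r_3\le r_1r_2$. Under (4.1), every cross method of size $q$ for the arrays within $\varepsilon$ of Tucker rank $(r_1,r_2,r_3)$ has coefficient at least $(r_1r_2r_3)^{1/4}/(10L^{3/2})$.*

*Proof.* Let $H$ be the triangle, with $a_{ij}=\lfloor\sqrt{r_ir_j/(2r_k)}\rfloor\ge1$ for $\{i,j,k\}=\{1,2,3\}$. Let $g$ be the majority function. The rank of $X_b$ in mode $i$ is at most $2a_{ij}a_{ik}\le r_i$.

In every switch $|S|=1$, so $\partial S\cup\partial v$ contains all three edges. Also $a_{12}a_{13}a_{23}\ge\sqrt{r_1r_2r_3}/25$. Apply Lemmas 4.3 and 4.1. ∎

For equal ranks, Proposition 4.7 and Corollary 3.3 leave the exponent under this premise between $3/4$ and $1$. We do not know its value.

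## 5. The hierarchical Tucker format

We now let the number of modes grow. When it is a power of two, the *dyadic sets* of modes are those obtained from $V$ by repeated halving. An array has *hierarchical rank at most $r$* if all its dyadic unfoldings have rank at most $r$ [6].

### 5.1. A superpolynomial loss

**Theorem 5.1.** *Let $d=4^h$, $h\ge1$, $r\ge4$, and $a=\lfloor(r/4)^{1/4}\rfloor$. Consider the arrays within $\varepsilon$ of hierarchical rank $r$. There is a cross method of size $\mathcal O(dr^3)$ with coefficient $10d(2h+1)(2r)^{h+1/2}$. Under (4.1), every cross method of size $q$ has coefficient at least $\frac12(a/L)^{h/2}$.*

*Proof.* For the upper bound, apply Theorem 3.1 to the complete binary tree with $2d-1$ vertices, giving the inner vertices modes of size $1$. Order the tree so that each inner vertex lies between its two subtrees. Then $E_k$ contains the edges from $v_k$ to its children and at most one edge for each proper ancestor of $v_k$. Hence $w\le2h+1$.

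For the lower bound, divide $V$ recursively into four equal consecutive *blocks*, and denote the parts of a block $K$ by $K_1,\dots,K_4$. Declare $V$ *active*. If $K$ is active, so are $K_1,K_2,K_3$.

The *representative* of an active singleton is its element. The representative of a larger active block $K$ is the first element of $K_4$. The test graph $H$ joins the representative of each such $K$ to those of $K_1,K_2,K_3$. Apart from isolated vertices, $H$ is a complete ternary tree of height $h$. Take all $a_e=a$, and put $\tau=\min(1,\sqrt{L/a})$.

Given $S$, an active singleton has value $1$ if it lies in $S$ and $0$ otherwise. A larger active block has the majority value of its three active parts. Let $g(S)$ be the value of $V$.

*Ranks.* Every dyadic set is of one of the following types, for some active block $K$.

| Dyadic set | Edges of $H$ leaving it |
|---|---|
| $K$ | at most 1 |
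| $K_1\cup K_2$ | 2 |
| $K_3\cup K_4$ | at most 3 |
| a subset of $K_4$ | at most 4 |

So the dyadic unfoldings of $F$ have rank at most $a^4$. The function $g(S_b(x))$ depends on the indices in a dyadic set only through the values of at most two active blocks. Its dyadic unfoldings thus have rank at most $4$. Hence $X_b$ has hierarchical rank at most $4a^4\le r$.

*Switches.* We claim that
$$\text{for each switch }(S,v),\text{ the set }\partial S\text{ contains }h\text{ edges not incident to }v. \tag{5.1}$$
Indeed, $\{v\}$ must be active, and adding $v$ to $S$ changes the value of each of the $h$ larger active blocks $K$ containing it. The two active parts of $K$ that do not contain $v$ therefore have different values. One contains an active singleton in $S$, and the other an active singleton outside $S$.

The path in $H$ between these singletons contains an edge of $\partial S$. This path lies in $K$ and avoids the part of $K$ containing $v$. The $h$ paths are therefore disjoint, which proves (5.1).

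By Lemma 4.3, $\|A_b-X_b\|_C\le\tau^h$. Lemma 4.1 completes the proof. ∎

For example, take $r=4d^8$ and $n=2^d$. Every method of size less than $2^d/(d^2+2d)$ then has coefficient at least $\frac12(d/3)^{(\log_2d)/4}$. On a path, by contrast, Theorem 3.1 gives at most $20dr$. Thus the balanced tree, despite its small depth, loses superpolynomially more than the tensor train.

### 5.2. Low ranks without data sparsity

In the Frobenius norm, an array of order $N$ whose dyadic unfoldings are within $\varepsilon$ of rank $r$ is within $\sqrt{2N-3}\,\varepsilon$ of hierarchical rank $r$ [6]. One might expect that, entrywise, such an array has at least *some* short description with a polynomial loss of accuracy. The examples above do not exclude this, since each is determined by its $n$ diagonal entries. The next theorem does exclude it.

**Theorem 5.2.** *Let $N=16^h$, $h\ge1$, and $n=2^{\sqrt N}$. There are $2^n$ arrays with $N$ modes of size $2$ and entries in $[-1,1]$ such that*

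1. *every dyadic unfolding of each array has $\varepsilon$-rank at most $1024N^4$, where $\varepsilon=N^{-(\log_2N)/16}$;*
2. *at $n$ fixed positions, the arrays take all $2^n$ patterns of zeros and ones.*

*Proof.* Take the arrays $X_b$ from the preceding proof, with $d=\sqrt N=4^h$, $n=2^d$, $a=4N$, and vectors of the special form in Lemma 4.2. Since $L<4d$, we have $\tau\le2^{-h}$ and $\tau^h\le2^{-h^2}=\varepsilon$. Regard each index $x_v$ as a group of $d$ binary indices. Property 2 holds at the positions $(t,\dots,t)$.

A dyadic set of binary indices is either the union of a dyadic set of groups or a subset of one group. In the first case the unfolding has rank at most $4a^4=1024N^4$.

In the second case let $v$ be the group, and put
$$Z(x)=F(x)\,g\big(S_b(x)\setminus\{v\}\big).$$
If $Z(x)\ne X_b(x)$, then $(S_b(x)\setminus\{v\},v)$ is a switch. By (5.1), there are $h$ edges whose ends carry different bits of $b$, and hence different values. Therefore $\|Z-X_b\|_C\le\tau^h$.

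The array $Z$ depends on $x_v$ only through at most four inner products. As a function of $x_v$, it is thus a combination of at most $a^4$ fixed functions $(-1)^{\beta\cdot x_v}$, with coefficients depending on the other groups. Each of these functions is a product over the binary indices of the group. Hence the unfolding of $Z$ along any subset of the group has rank at most $a^4$. ∎

**Corollary 5.3.** *Any fixed-length encoding of these arrays with entrywise error less than $1/2$ uses at least $n=2^{\sqrt N}$ bits. Suppose that the entries of a format are polynomials of degree at most $\delta$ in $P$ real parameters, and that the format approximates each array with entrywise error less than $1/2$. Then*
$$P\ge\frac{n}{\log_2(4e\delta n)} .$$

*Proof.* Different arrays need different codes, which gives the first claim. For the second, we may assume $P\le n$. Subtract $1/2$ from the $n$ distinguished entries of the format. The resulting polynomials take all $2^n$ strict sign patterns. By Warren's theorem [13], $n\ge P$ polynomials of degree at most $\delta$ in $P$ variables take at most $(4e\delta n/P)^P$ such patterns. ∎

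The second claim covers tensor networks on any given graph, with or without loops.

## Appendix A. How to choose the rows

*Proof of Lemma 2.5.* The cases where $Z=0$ or $Z$ has at most $2r$ rows are trivial. Otherwise write $Z=UV^\top$, where $U$ has full column rank $s\le r$ and rows $u_i^\top$. Choose a set $I$ of $2r$ rows maximizing $\det U_I^\top U_I$. The rows in $I$ represent themselves.

For $y\notin I$, put $K=I\cup\{y\}$ and $\theta_i=u_i^\top(U_K^\top U_K)^{-1}u_i$. Deleting row $i$ from $K$ multiplies the determinant by $1-\theta_i$. By the choice of $I$, the number $\theta_y$ is the smallest of the $\theta_i$. Their sum is $s$, so $\theta_y\le r/(2r+1)<1/2$.

The minimal-norm solution of $U_I^\top\lambda=u_y$ satisfies
$$\|\lambda\|_2^2=u_y^\top(U_I^\top U_I)^{-1}u_y=\frac{\theta_y}{1-\theta_y}\le1 .$$
Hence $\|\lambda\|_1\le\sqrt{2r}$. ∎

## Appendix B. A function with only wide switches

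*Proof of Lemma B.1.* We adapt the uncrossing argument of [2]. Write $S+v=S\cup\{v\}$. The cut function $f(S)=\sum_{e\in\partial S}\ln r_e$ is submodular:
$$f(S\cap T)+f(S\cup T)\le f(S)+f(T).$$
For $v\notin S$, define the cost of adding $v$ to $S$ by
$$\kappa(S,v)=\sum_{e\in\partial S\cup\partial v}\ln r_e=\tfrac12\big(f(S)+f(S+v)+f(\{v\})\big). \tag{B.1}$$

Call a set *reachable* if it can be built from $\emptyset$ by adding vertices one at a time, each at cost less than $\ln W$. Put $g(S)=0$ if $S$ is contained in a reachable set, and $g(S)=1$ otherwise. Then $g$ is monotone and $g(\emptyset)=0$. By the definition of $W$, we have $g(V)=1$.

It remains to show that $g(S)=0$ and $\kappa(S,v)<\ln W$ imply $g(S+v)=0$. Let $U\supset S$ be reachable. If $v\in U$, there is nothing to prove. Otherwise choose $T$ with $S\subset T\subset U$ for which $f(T)$ is least. For every $U'\subset U$,
$$f(U'\cap T)\le f(U')+f(T)-f(U'\cup T)\le f(U').$$
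Intersect with $T$ the chain of sets that builds $U$, and delete repetitions. By (B.1), none of the remaining steps becomes more costly. So $T$ is reachable.

Finally, $f(T)\le f(S)$ and $(S+v)\cap T=S$. Submodularity gives
$$f(T+v)\le f(S+v)+f(T)-f(S)\le f(S+v).$$
Thus $\kappa(T,v)\le\kappa(S,v)<\ln W$. The set $T+v$ is reachable and contains $S+v$. ∎
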